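# Data Sharpening on Unknown Manifold: A Correction with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kudo and Naito stated formulas for the conditional bias and variance of the data sharpening estimator when the predictor lies on an unknown $d$-dimensional manifold. We show that their theorem is false as stated and give a short proof of a corrected version. The formulas keep their form, but the kernel is replaced by an equivalent kernel determined by the geometry, and the bias has an additional random term of order $h^2(nh^d)^{-1/2}$.

The result assumes a continuous variance function and a kernel that is either compactly supported, or positive at the origin with sufficiently light tails. It applies at points of a sufficiently smooth manifold where the osculating spaces have locally constant dimension and exhaust the affine span. If the mean curvature also vanishes near the point, as in the flat case, the original variance formula is recovered, and so is the original bias formula when $nh^{d+4}\to\infty$.

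**Keywords** Data Sharpening, Bias Reduction, Equivalent Kernel, Nonparametric Regression, Manifold

## 1 Introduction

The local linear estimator with bandwidth $h$ has bias of order $h^2$ [10]. Data sharpening [5], a form of Tukey's twicing [14], lowers this order to $h^4$ by smoothing the residuals and adding the result to the fit. Its bandwidth selection was studied in [8], and the kernel $2K-K*K$ associated with twicing appears in [12]. Repeated residual smoothing was analyzed in one dimension by [9] for the Nadaraya–Watson estimator and, through expectation operators, by [3] for derivative estimation.

For predictors on an unknown manifold, [1] studied local linear regression in the ambient coordinates, while [4] regressed on an estimated tangent plane. Kudo and Naito [7] applied data sharpening to the estimator of [1]. Their main result, Theorem 1 of [7], gives its asymptotic conditional bias and variance. Separately, work on locally linear embedding [13, 15] has shown that affine fits in ambient coordinates are sensitive to curvature.

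Our aim is a simple proof of the theorem of [7]. **That theorem cannot be proved as stated, because it is false.** Under all of its assumptions, its constants are wrong on a circle. The bias can be of order $h^2$ at an inflection point. Even on the real line, the bias expansion fails for small bandwidths.

We therefore prove a corrected theorem, for the same estimator and with the same smoothness of the regression function and design density. It needs continuity of the variance function, an explicit condition on the kernel, and a regularity condition on the manifold (Section 3.1). Under these conditions it gives the formulas of [7] where the mean curvature vanishes, provided $nh^{d+4}\to\infty$ for the bias.

The argument in [7] differentiates a random bias function twice and uses six supplementary lemmas, which include double and triple kernel integrals. Ours rests on one observation: after rescaling, the population bias divided by $h^2$ is a $C^2$ function of the point and the bandwidth jointly, *including at $h=0$*. No fourth-order expansion is needed. The sampling error is handled by a law of large numbers and, for kernels of unbounded support, a deterministic bound on the smoothing matrix.

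Several ingredients have precedents. Splitting the first-stage bias into a smooth function and a random error is the approach of [9], the closest earlier argument. The different scales of tangent and normal coordinates are central to [15]. Passing to lowest-order homogeneous terms is the "least space" construction of [2]. Our bound on the smoothing matrix adapts the covering argument of [6, 11].

Section 2 defines the estimator and Section 3 states the result. Section 4 presents the counterexamples, Section 5 concludes, and Section 6 contains the proofs. The two lemmas are in the Appendix.

## 2 Model and Data Sharpening

We abbreviate local linear to LL and data sharpening to DS.

### 2.1 Model

We observe
$$Y_i=m(X_i)+v(X_i)^{1/2}\varepsilon_i,\qquad 1\le i\le n.$$
The $X_i$ are i.i.d. on a set $\mathcal X\subset\mathbb R^p$. The $\varepsilon_i$ are i.i.d. with mean 0 and variance 1, and are independent of the $X_i$.

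Fix $x\in\mathcal X$. A neighborhood of $x$ in $\mathcal X$ is the image of a chart $\varphi$. This is a $C^3$ homeomorphism, defined on an open ball about $0\in\mathbb R^d$, with $\varphi(0)=x$ and Jacobian matrix $\mathcal J(z)$ of rank $d$. Throughout, Bias and Var are conditional on $X_1,\dots,X_n$.

### 2.2 Data Sharpening

For $\xi\in\mathbb R^n$, let $S\xi(y)=\sum_iw_i(y)\xi_i$ be the value at $y$ of the affine function $\ell$ that minimizes
$$\sum_{i=1}^nK\Big(\frac{X_i-y}{h}\Big)\{\xi_i-\ell(X_i)\}^2 .$$
If the minimizer is not unique, we use the Moore–Penrose solution. For a function $g$, $Sg$ refers to the vector $\xi_i=g(X_i)$. The estimators are
$$\widehat m_{LL}=SY,\qquad \widehat m_{DS}(x,h)=2\widehat m_{LL}(x)-\sum_{i=1}^nw_i(x)\widehat m_{LL}(X_i).$$
With $T=h^{-2}(S-I)$, we have the exact identity
$$\mathrm{Bias}[\widehat m_{DS}(x,h)]=(2S-S^2-I)m(x)=-h^4\,TTm(x).\tag{1}$$

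## 3 Theory

### 3.1 Assumptions

The osculating space $\mathcal V_k(z)\subset\mathbb R^p$ is the span of the partial derivatives of $\varphi$ at $z$ of orders $1,\dots,k$.

1. The function $m$ is bounded and $C^4$ on $\mathbb R^p$.
2. The function $v$ is bounded, and is positive and continuous at $x$.
3. On the chart, the law of $X_1$ is the image under $\varphi$ of $f(z)dz$, where $f$ is $C^2$ and $f(0)>0$.
4. The kernel $K$ is a radially symmetric $C^2$ density. Either it has compact support, or $K(0)>0$ and $K$ and its derivatives of order at most two are $O(\|y\|^{-p-2s-7})$, with $s$ as in Assumption 6.
5. As $n\to\infty$, $h\to0$ and $nh^d\to\infty$.
6. For some $s\ge1$, the chart is $C^{s+2}$, the dimensions of $\mathcal V_1(z),\dots,\mathcal V_s(z)$ are constant near $z=0$, and $\mathcal X\subset x+\mathcal V_s(0)$. For compactly supported $K$, the inclusion is required only near $x$.

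Assumptions 1, 3 and 5 are those of [7]. Continuity has been added to Assumption 2, since otherwise $v(x)$ could be changed without affecting the estimator. Assumption 4 replaces the kernel and tail conditions of [7], and it admits the Gaussian kernel.

Assumption 6 is new. It holds with $s=1$ when $d=p$ or $\mathcal X$ is flat. Its local form holds on an open dense subset of every $C^\infty$ manifold. Indeed, the dimensions are lower semicontinuous, hence locally constant on such a subset. There $\mathcal V_s=\mathcal V_{s+1}$ for some $s\le p$, which forces $\mathcal V_s(z)$ to be locally constant. On a connected analytic manifold, the global inclusion then follows by analytic continuation.

### 3.2 Notation

Write $d_u^k\varphi(z)=(d/d\tau)^k\varphi(z+\tau u)|_{\tau=0}$. By Assumption 6, $\mathcal V_s(z)=\mathcal V_s(0)$ near $0$. Let $p'$ be its dimension.

Apply Gram–Schmidt to a fixed selection of derivatives of $\varphi$. This gives $C^2$ vector fields $a_1(z),\dots,a_{p'}(z)$ and orders $k_j\in\{1,\dots,s\}$ such that $\{a_j(z):k_j\le k\}$ is an orthonormal basis of $\mathcal V_k(z)$ for each $k\le s$. Put
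$$P_j(z,u)=\frac{a_j(z)^Td_u^{k_j}\varphi(z)}{k_j!},\qquad P=(1,P_1,\dots,P_{p'})^T .$$
These homogeneous polynomials in $u$ are linearly independent. A relation among those of degree $k$ would give a vector of $\mathcal V_k$ orthogonal both to $\mathcal V_{k-1}$ and to all derivatives of order $k$, and such a vector is zero. Hence
$$\Gamma(z)=\int_{\mathbb R^d}K(\mathcal J(z)u)P(z,u)P(z,u)^Tdu$$
is positive definite. With $e_1=(1,0,\dots,0)^T$, define the normalized kernel and the equivalent kernel by
$$\bar K_z(u)=\frac{K(\mathcal J(z)u)}{\int K(\mathcal J(z)u')du'},\qquad L_z(u)=K(\mathcal J(z)u)\,e_1^T\Gamma(z)^{-1}P(z,u).$$
For either family $F=\bar K$ or $F=L$, set
$$B_Fg(\varphi(z))=\int F_z(u)\,u^T\mathcal J(z)^T\nabla^2g(\varphi(z))\mathcal J(z)u\,du,\qquad R_F=\int(2F_0-F_0*F_0)^2du .$$
The proof will show that $B_Lm$ is $C^2$ on $\mathcal X$ near $x$, and that $B_Lg(x)$ depends only on the restriction of $g$ to $\mathcal X$. Thus $B_LB_Lm(x)$ may be computed from any $C^2$ extension of $B_Lm$.

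In the notation of [7],
$$J_1=B_{\bar K}m,\qquad B(x|J_1,\varphi)=B_{\bar K}B_{\bar K}m(x),\qquad \frac{R(x|K^*,\varphi)}{R(x|K,\varphi)}J_2(x)=\frac{v(x)R_{\bar K}}{f(0)}.$$
Theorem 1 of [7] therefore asserts that
$$\mathrm{Bias}[\widehat m_{DS}(x,h)]=-\frac{h^4}{4}B_{\bar K}B_{\bar K}m(x)+o_p(h^4),\tag{2}$$
$$\mathrm{Var}[\widehat m_{DS}(x,h)]=\frac{v(x)R_{\bar K}}{nh^df(0)}(1+o_p(1)).\tag{3}$$

### 3.3 Asymptotic Conditional Bias and Variance

**Theorem 1.** *Under Assumptions 1–6,*
$$\mathrm{Bias}[\widehat m_{DS}(x,h)]=-\frac{h^4}{4}B_LB_Lm(x)+o_p(h^4)+O_p\Big(\frac{h^2}{\sqrt{nh^d}}\Big),\tag{4}$$
$$\mathrm{Var}[\widehat m_{DS}(x,h)]=\frac{v(x)R_L}{nh^df(0)}(1+o_p(1)).\tag{5}$$

**Corollary 1.** *Suppose in addition that the mean curvature of $\mathcal X$ vanishes near $x$, as it does when $\mathcal X$ is flat or $d=p$. Then $L_z=\bar K_z$ near $z=0$. Consequently (3) holds, and (2) holds if $nh^{d+4}\to\infty$.*

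**Remark 1.** The condition $nh^{d+4}\to\infty$ is satisfied by the usual DS bandwidth $h\asymp n^{-1/(d+8)}$. In the flat case with compactly supported $K$, this condition and the continuity of $v$ are the only additions to the hypotheses of [7]. Neither can be dropped.

**Remark 2.** Lemma 1 of [7] inverts the matrix
$$A_3(x)=f(0)\int K(\mathcal J(0)u)\,\mathcal J(0)uu^T\mathcal J(0)^Tdu,$$
following (A.2) of [1]. This $p\times p$ matrix has rank $d$. The normal coordinates are small, but least squares is invariant under rescaling of a regressor. They therefore survive in the limit, as the polynomials $P_j$ of degree at least two.

## 4 Theoretical Comparison

### 4.1 Settings

In each example $d=1$, $x=0$, $v\equiv1$, $f\equiv1$ on $(-1/2,1/2)$, and $\mathcal X=\varphi((-1/2,1/2))$ with $\|\varphi(z)\|=|z|$. The function $m$ is cut off far from $\mathcal X$ so as to be bounded. The kernel is Gaussian, or smooth with compact support.

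All eight assumptions of [7] then hold. In particular, the test functions in their Assumptions 6–8 are bounded on $\mathcal X$. Each expectation there contains a kernel factor evaluated beyond radius $h^{-\eta}$, which is smaller than every power of $h$.

We write $\mu_k=\int u^k\bar K_0(u)du$. The calculations are in Section 6.3.

### 4.2 Case of a Circle

Let $\varphi(z)=(z\sqrt{1-z^2/4},\,z^2/2)^T$, which traces an arc of $y_1^2+y_2^2=2y_2$, and let $K$ be Gaussian. Then $\bar K_0$ is the standard normal density $\phi$, whereas $L_0(u)=(3-u^2)\phi(u)/2$. We have $R_L>R_{\bar K}$, the values being about $0.612$ and $0.407$. By (5), formula (3) is false.

Next take $m(y)=y_1^2(y_1^2+y_2^2-2y_2)$. It vanishes on $\mathcal X$, so the bias is exactly zero. Yet (2), evaluated as in Section 4 of [7], gives $-2h^4+o_p(h^4)$.

### 4.3 Case of an Inflection Point

Let $\mathcal X$ be an arc of $y_2=y_1^3$, with chart coordinate $z=y_1\sqrt{1+y_1^4}$. Take $m(y)=y_1^2$ and a compactly supported $K$. For every bandwidth satisfying Assumption 5,
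$$\frac{\mathrm{Bias}[\widehat m_{DS}(0,h)]}{h^2}\xrightarrow{p}\mu_2\int\frac{\gamma t^2}{1+\gamma t^2}\bar K_0(t)dt>0,\qquad \gamma=\frac{9(\mu_4-\mu_2^2)}{\mu_6-\mu_4^2/\mu_2}.\tag{6}$$
Here sharpening does not reduce the order of the bias, so no change of constants can repair (2). The constant-dimension condition in Assumption 6 cannot simply be omitted.

### 4.4 Case of a Small Bandwidth

Let $p=1$, $\varphi(z)=z$ and $m(y)=y^2$, with compactly supported $K$. Then (2) claims that the bias is $o_p(h^4)$. In fact, with $\psi(u)=(u^2-\mu_2)K(u)$,
$$\frac{\sqrt{nh}}{h^2}\,\mathrm{Bias}[\widehat m_{DS}(0,h)]\xrightarrow{D}N\Big(0,\int(\psi-K*\psi)^2du\Big),\tag{7}$$
and the limiting variance is positive. So the last term in (4) is sharp, and (2) holds in this example exactly when $nh^5\to\infty$.

## 5 Conclusion

Under Assumptions 1–6, the formulas of [7] become correct once $\bar K$ is replaced by $L$ and the random design term is retained. The examples show that both changes, and some condition on the osculating spaces, are needed.

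We do not claim that $C^{s+2}$ is the least possible smoothness of a curved chart. For kernels of unbounded support, our decay condition, the condition $K(0)>0$ and the global inclusion in Assumption 6 are restrictions not made in [7], and we have not shown them to be necessary.

## 6 Proof

Put $N=nh^d$, and write $X_i=\varphi(hU_i)$ for observations in the chart. The symbol $\lesssim$ hides constants independent of $n$, $h$ and the points involved. We use a uniform law of large numbers (Lemma 1) and a deterministic bound on $S$ (Lemma 2), both proved in the Appendix.

Choose a closed ball $D$ about $0$ so small that on $3D$ the $a_j$ are defined, $f>0$, and $\varphi$ is bi-Lipschitz. We also require that $\varphi|_{3D}$ have a $C^3$ left inverse $\pi$ defined near $\varphi(3D)$, which the inverse function theorem provides. Let
$$\omega(y,X)=(1+\|X-y\|/h)^{-d-5}.$$
The set $\mathcal X\setminus\varphi(2D)$ is at positive distance from $\varphi(D)$. Hence, uniformly in $y\in\varphi(D)$,
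$$\omega(y,X)\lesssim h^{d+5}\quad\text{for }X\in\mathcal X\setminus\varphi(2D),\qquad E\,\omega(y,X_1)\lesssim h^d.\tag{8}$$

### 6.1 Proof of Theorem 1

**Step 1: Rescaling.** For $z\in D$, $y=\varphi(z)$ and $X\in\mathcal X$, define
$$\delta=\frac{X-y}{h},\qquad q_j=\frac{a_j(z)^T(X-y)}{h^{k_j}},\qquad \rho_g=\frac{g(X)-g(y)-\nabla g(y)^T(X-y)}{h^2},$$
and $q=(1,q_1,\dots,q_{p'})^T$. A superscript $(i)$ means $X=X_i$.

The entries of $q$ span the affine functions on the part of $\mathcal X$ that receives weight, and each $q_j$ vanishes at $y$. So whenever $G_n(z)=N^{-1}\sum_iK(\delta^{(i)})q^{(i)}q^{(i)T}$ is invertible,
$$w_i(y)=N^{-1}K(\delta^{(i)})\,e_1^TG_n(z)^{-1}q^{(i)},\qquad Tg(y)=\sum_iw_i(y)\rho_g^{(i)}.\tag{9}$$
The second identity holds because $S$ reproduces affine functions.

Let $X=\varphi(z+hu)$ with $z+hu\in3D$. Since $a_j(z)$ is orthogonal to all derivatives of $\varphi$ at $z$ of orders $1,\dots,k_j-1$, Taylor's formula gives
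$$\begin{aligned}
\delta&=\int_0^1\mathcal J(z+\tau hu)u\,d\tau,\\
q_j&=\int_0^1\frac{(1-\tau)^{k_j-1}}{(k_j-1)!}\,a_j(z)^Td_u^{k_j}\varphi(z+\tau hu)\,d\tau,\\
\rho_g&=\int_0^1(1-\tau)\,\delta^T\nabla^2g(y+\tau h\delta)\,\delta\,d\tau .
\end{aligned}\tag{10}$$
These expressions remain meaningful at $h=0$, where they equal $\mathcal J(z)u$, $P_j(z,u)$ and $\frac12u^T\mathcal J(z)^T\nabla^2g(y)\mathcal J(z)u$.

We have $\|q\|\lesssim(1+\|\delta\|)^s$ on all of $\mathcal X$. On $\varphi(3D)$ this follows from (10) and $\|\delta\|\asymp\|u\|$, and elsewhere from $h^{-1}\lesssim\|\delta\|$. Also $|\rho_m|\lesssim\|\delta\|^2$, since $m$ is bounded and $C^2$. By Assumption 4,
$$K(\delta)\,(\|q\|+\|\delta\|^2)^2\lesssim\omega(y,X).\tag{11}$$

Now take $z=ht$ with $\|t\|\le\kappa$, where $\kappa$ is fixed. Then $\omega(y,X)\lesssim\omega(x,X)$. At $X=\varphi(hu)$, (10) shows that $\delta\to\mathcal J(0)(u-t)$ and $q\to P(0,u-t)$ locally uniformly. Lemma 1 gives
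$$\sup_{\|t\|\le\kappa}\|G_n(ht)-f(0)\Gamma(0)\|\xrightarrow{p}0.\tag{12}$$
The matrix $G_n^{-1}$ factors out of sums over the weights (9). Lemma 1 therefore evaluates such sums as if $w_i(\varphi(ht))$ were $L_0(U_i-t)/\{Nf(0)\}$. Writing $w_i=w_i(x)$, we also have, uniformly in $i$,
$$|w_i|\le O_p(1)\,N^{-1}\omega(x,X_i),\qquad\text{and hence}\qquad\sum_i|w_i|=O_p(1).\tag{13}$$

**Step 2: The population bias is smooth up to $h=0$.** Append $\rho_m$ to $q$ to form a vector $\tilde q$, and put
$$M_n(z)=\frac1N\sum_iK(\delta^{(i)})\tilde q^{(i)}\tilde q^{(i)T}=\begin{bmatrix}G_n&H_n\\H_n^T&A_n\end{bmatrix}.$$
Let $\chi$ be a smooth cutoff, equal to 1 on $2D$ and supported in the interior of $3D$. Using (10), define
$$M(z,h)=\int K(\delta)\,\tilde q\tilde q^T(\chi f)(z+hu)\,du=\begin{bmatrix}G&H\\H^T&A\end{bmatrix}.$$
By (8) and (11), $EM_n(z)=M(z,h)+O(h^5)$ uniformly on $D$.

The integrand is $C^2$ in $(z,h)$, including at $h=0$, because $K$, $f$, $a_j$, $\nabla^2m$ and the derivatives of $\varphi$ up to order $s$ are all $C^2$. The entries of $\tilde q\tilde q^T$ are $O((1+\|u\|)^{2s+2})$, and each differentiation costs at most a factor $(1+\|u\|)^2$. By Assumption 4, the integrand and its derivatives of order at most two are $O((1+\|u\|)^{-p-1})$. Thus $M$ is $C^2$.

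Since $G(z,0)=f(z)\Gamma(z)$, there are $c,h_0>0$ with $G\succeq3cI$ on $D\times[0,h_0]$. It follows that
$$\beta(z,h)=e_1^TG(z,h)^{-1}H(z,h)\ \text{ is jointly }C^2,\qquad\beta(z,0)=\tfrac12B_Lm(\varphi(z)).$$
Multiply $\beta(\pi(\cdot),h)$ by a fixed smooth cutoff to obtain compactly supported functions $g_h$ on $\mathbb R^p$. They satisfy $g_h\circ\varphi=\beta(\cdot,h)$ on $D/2$, and $g_h\to g_0$ in $C^2$ norm.

**Step 3: Bias.** Put $r=Tm-g_h$. By (1),
$$\mathrm{Bias}[\widehat m_{DS}(x,h)]=-h^4\,Tg_h(x)-h^2\Big\{\sum_iw_ir(X_i)-r(x)\Big\}.\tag{14}$$
As $g_h\to g_0$ in $C^2$ norm, (9)–(12) and Lemma 1 give
$$Tg_h(x)\xrightarrow{p}\tfrac12B_Lg_0(x)=\tfrac14B_LB_Lm(x).$$
The same argument gives $Tg(x)\xrightarrow{p}\frac12B_Lg(x)$ for any fixed compactly supported $C^2$ function $g$. This shows that $B_Lg(x)$ depends only on $g|_{\mathcal X}$.

It remains to show that the braces in (14) are $O_p(N^{-1/2}+h^3)$. Let $\Delta(z)=\|M_n(z)-EM_n(z)\|$. By (8) and (11), the summands of $M_n(z)$ are bounded and have second moments $O(h^d)$. Hence, uniformly in $z\in D$,
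$$E\Delta(z)^2\lesssim N^{-1},\qquad E[\Delta(z)^2\mid X_i=\varphi(z)]\lesssim N^{-1},\tag{15}$$
because fixing one observation changes $M_n(z)$ by only $O(N^{-1})$.

Let $z\in D/2$. If $G_n(z)\succeq cI$, then
$$|r(\varphi(z))|=|e_1^T(G_n^{-1}H_n-G^{-1}H)|\lesssim\Delta(z)+h^5.\tag{16}$$
By (12) and (15), this gives $r(x)=O_p(N^{-1/2}+h^5)$.

*Compactly supported $K$.* Only observations with bounded $U_i$ have $w_i\ne0$. By (12), with probability tending to one, (16) holds at all of them. Use (13) and (16), then take expectations using (8) and (15). The result is $\sum_i|w_ir(X_i)|=O_p(N^{-1/2}+h^5)$, as required.

*Unbounded support.* Let $X_i=\varphi(z)$ with $z\in D/2$, and suppose $G_n(z)\succeq cI$ fails. Then $\Delta(z)>c$ for small $h$. Since $K(0)>0$, the fit at $X_i$ still reproduces affine functions, so $Tm(X_i)=S\rho_m(X_i)$. Lemma 2(a) gives
$$|r(X_i)|\lesssim1+\sqrt{NA_n(z)}\lesssim\sqrt{N(1+\Delta(z))}\lesssim\sqrt N\,\Delta(z)^2 .$$
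Thus $|r(X_i)|\lesssim\Delta+\sqrt N\Delta^2+h^5$ whether or not $G_n(z)\succeq cI$. By (15), this bound has conditional mean $O(N^{-1/2}+h^5)$ given $X_i$. As before, the observations in $\varphi(D/2)$ contribute $O_p(N^{-1/2}+h^5)$.

The remaining observations are at distance bounded below from $x$, so (13) gives $|w_i|\le O_p(h^5/n)$ for them. Lemma 2(b) and the boundedness of $m$ give $n^{-1}\sum_i|r(X_i)|\lesssim h^{-2}$. Their contribution is therefore $O_p(h^3)$. This proves (4).

**Step 4: Variance.** By (9), (12) and Lemma 1, the scaled covariance of the LL estimator satisfies
$$\begin{aligned}
C_n(t,t')&=N\sum_jv(X_j)\,w_j(\varphi(ht))\,w_j(\varphi(ht'))\\
&\xrightarrow{p}C(t,t')=\frac{v(x)}{f(0)}\int L_0(u-t)L_0(u-t')du,
\end{aligned}$$
uniformly for bounded $t,t'$.

Let $\chi_\kappa:\mathbb R^d\to[0,1]$ be continuous, compactly supported and equal to 1 on $\|u\|\le\kappa$. Put $w_i^\kappa=w_i\chi_\kappa(U_i)$, with $w_i^\kappa=0$ outside the chart, and
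$$\widehat m_\kappa=2\widehat m_{LL}(x)-\sum_iw_i^\kappa\widehat m_{LL}(X_i).$$
Then
$$N\,\mathrm{Var}[\widehat m_\kappa]=4C_n(0,0)-4\sum_iw_i^\kappa C_n(0,U_i)+\sum_{i,k}w_i^\kappa w_k^\kappa C_n(U_i,U_k).$$
By (13), we may replace $C_n$ by $C$. Applying Lemma 1 to each summation in turn gives
$$N\,\mathrm{Var}[\widehat m_\kappa]\xrightarrow{p}\frac{v(x)}{f(0)}\int\{2L_0-(\chi_\kappa L_0)*L_0\}^2du.\tag{17}$$
For compactly supported $K$ and large $\kappa$, we have $\widehat m_\kappa=\widehat m_{DS}$ and $\chi_\kappa L_0=L_0$, so (17) is (5).

Otherwise, Lemma 2(b) bounds the operator norm of the matrix $(w_j(X_i))_{i,j}$, and hence that of its transpose. Therefore
$$N\,\mathrm{Var}[\widehat m_{DS}-\widehat m_\kappa]\lesssim N\sum_i(w_i-w_i^\kappa)^2\xrightarrow{p}\frac1{f(0)}\int(1-\chi_\kappa)^2L_0^2\,du,$$
with an implied constant independent of $\kappa$. As $\kappa\to\infty$, this limit tends to zero, and the limit in (17) tends to $v(x)R_L/f(0)$. The triangle inequality for standard deviations gives (5). Note that $R_L>0$, since $\int(2L_0-L_0*L_0)du=1$. $\square$

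### 6.2 Proof of Corollary 1

It suffices to show that $\int\bar K_z(u)P_j(z,u)du=0$ for every $j$. For then $\Gamma(z)e_1=\{\int K(\mathcal J(z)u)du\}e_1$, which gives $L_z=\bar K_z$.

If $k_j=1$, the integrand is odd. This settles the flat case.

In general, vanishing mean curvature means that affine functions restricted to $\mathcal X$ are harmonic for the Laplace–Beltrami operator. The function $u\mapsto a_j(z)^T\{\varphi(z+u)-\varphi(z)\}$ has lowest-order term $P_j(z,u)$. Taking the terms of order $k_j-2$ in its Laplace equation shows that $P_j(z,\cdot)$ is harmonic for the constant metric $\mathcal J(z)^T\mathcal J(z)$. The kernel $\bar K_z$ is radial in that metric. By the mean value property, the integral equals $P_j(z,0)=0$. $\square$

### 6.3 Calculations for Section 4

**The circle.** Here $s=2$ and $P(0,u)=(1,u,u^2/2)^T$, which gives the stated $L_0$. The Fourier transforms of $\bar K_0$ and $L_0$ satisfy
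$$0<e^{-\xi^2/2}<(1+\xi^2/2)e^{-\xi^2/2}<1\qquad(\xi\ne0).$$
Since $2b-b^2$ is increasing on $[0,1]$, Plancherel's identity gives $R_L>R_{\bar K}$.

For the bias, $J_1=\nu^T(\nabla^2m)\nu$, where $\nu$ is the unit tangent. In [7] this expression is extended off the curve by extending $\varphi^{-1}$. Any smooth extension gives $\nu=(1,y_1)^T+O(y_1^2)$ on the axis $y_2=0$. On that axis $m_{11}=12y_1^2$, $m_{12}=-4y_1$ and $m_{22}=2y_1^2$. Thus $J_1(y_1,0)=4y_1^2+O(y_1^3)$, and $B(0|J_1,\varphi)=8$.

**The inflection point.** At $y\in\mathcal X$, write the first coordinate of $X\in\mathcal X$ as $y_1+hu$. The affine functions on $\mathcal X$ are spanned by $1$, $u$ and $u^3+3(y_1/h)u^2$, and $\rho_m=u^2$.

Lemma 1 does not use Assumption 6. It shows that $Tm(\varphi(ht))$ converges in probability, uniformly for bounded $t$. The limit is the intercept of the $\bar K_0$-weighted regression of $u^2$ on $1$, $u$ and $u^3+3tu^2$. Orthogonalizing the last regressor against the first two gives
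$$3t(u^2-\mu_2)+u^3-(\mu_4/\mu_2)u .$$
The intercept is therefore
$$\mu_2-\frac{9t^2\mu_2(\mu_4-\mu_2^2)}{9t^2(\mu_4-\mu_2^2)+\mu_6-\mu_4^2/\mu_2}=\frac{\mu_2}{1+\gamma t^2}.$$
At $t=0$ both nonconstant regressors are odd, so the limiting weight function at $x$ is $\bar K_0$. By (1), the bias divided by $h^2$ equals $Tm(0)-\sum_iw_iTm(X_i)$. A further application of Lemma 1 gives (6).

**The small bandwidth.** Let $I$ be a compact interval containing the support of $K$, and put
$$\hat\mu_k(t)=N^{-1}\sum_jK(U_j-t)(U_j-t)^k .$$
For small $h$ and $t\in I$, the function $\hat\mu_k-\mu_k$ and its first two derivatives have mean zero and variance $O(N^{-1})$. Sobolev's inequality gives $\|\hat\mu_k-\mu_k\|_{C^1(I)}=O_p(N^{-1/2})$. Hence, uniformly on $I$,
$$Tm(ht)=\frac{\hat\mu_2^2-\hat\mu_1\hat\mu_3}{\hat\mu_0\hat\mu_2-\hat\mu_1^2}=\mu_2+\zeta(t)+O_p(N^{-1}),\qquad\zeta(t)=\frac1N\sum_j\psi(U_j-t).$$
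With probability arbitrarily close to one, $\sqrt N\zeta$ lies in a fixed compact subset of $C(I)$, by the Arzelà–Ascoli theorem. Taking that subset as $\Theta$ in Lemma 1 gives $\sum_iw_i\zeta(U_i)=\int K\zeta\,dt+o_p(N^{-1/2})$. By (1) and $\sum_iw_i=1$,
$$\frac{\sqrt N}{h^2}\mathrm{Bias}[\widehat m_{DS}(0,h)]=\frac1{\sqrt N}\sum_j(\psi-K*\psi)(U_j)+o_p(1).$$
The summands are bounded and centered, so the Lindeberg central limit theorem gives (7). The variance is positive because $\psi\ne0$ and the Fourier transform of $K$ has modulus less than 1 away from the origin.

## Appendix

**Lemma 1.** *Let Assumptions 3 and 5 hold, and let $\Theta$ be a compact metric space. Suppose that $|\Psi_h(\theta,X)|\lesssim\omega(x,X)$ on $\Theta\times\mathcal X$. Suppose also that $\Psi_h(\theta,\varphi(hu))$ converges to a continuous function $\Psi(\theta,u)$, uniformly on compact subsets of $\Theta\times\mathbb R^d$. Then*
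$$\sup_{\theta\in\Theta}\Big|\frac1N\sum_i\Psi_h(\theta,X_i)-f(0)\int\Psi(\theta,u)du\Big|\xrightarrow{p}0.$$

*Proof.* Fix $\kappa\ge1$, and retain only the observations in the chart with $\|U_i\|\le\kappa$. Uniformly in $\theta$, the others contribute at most a constant times $N^{-1}\sum\omega(x,X_i)$, summed over those observations. By (8) and a change of variables, this has mean $O(\kappa^{-5}+h^5)$. The corresponding tail of the integral is $O(\kappa^{-5})$.

There are $O_p(N)$ retained observations. On them we may therefore replace $\Psi_h$ by $\Psi$ and, by uniform continuity, replace $\Theta$ by a finite net. For fixed $\theta$, the resulting normalized sum has variance $O(N^{-1})$ and mean
$$\int_{\|u\|\le\kappa}\Psi(\theta,u)f(hu)du\to f(0)\int_{\|u\|\le\kappa}\Psi(\theta,u)du.$$
Apply Chebyshev's inequality, then refine the net and let $\kappa\to\infty$. $\square$

**Lemma 2.** *Suppose that $K\ge0$ is continuous, $K(0)>0$ and $K(y)\lesssim(1+\|y\|)^{-p-1}$. Put $K_{ij}=K((X_j-X_i)/h)$. For every design, every $h>0$ and every $\xi\in\mathbb R^n$,*
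$$\text{(a)}\quad\{S\xi(X_i)\}^2\lesssim\sum_jK_{ij}\xi_j^2,\qquad\qquad\text{(b)}\quad\sum_i\{S\xi(X_i)\}^2\lesssim\sum_j\xi_j^2,$$
*with constants depending only on $K$ and $p$.*

*Proof.* Choose $\epsilon,c_0>0$ with $K(y)\ge c_0$ for $\|y\|\le\epsilon$, and partition $\mathbb R^p$ into a grid of cubes $Q$ of diameter $\epsilon h$.

Among vectors indexed by the observations in $Q$, consider the orthogonal projection onto the restrictions of affine functions. Its diagonal entries $\lambda_i$ lie in $[0,1]$ and sum to at most $p+1$.

Let $\ell_i$ be the LL fit at $X_i\in Q$. The Cauchy–Schwarz inequality, the choice of $Q$, and the contraction property of weighted least squares give, in turn,
$$\ell_i(X_i)^2\le\lambda_i\sum_{X_j\in Q}\ell_i(X_j)^2\le\frac{\lambda_i}{c_0}\sum_jK_{ij}\ell_i(X_j)^2\le\frac{\lambda_i}{c_0}\sum_jK_{ij}\xi_j^2 .$$
This proves (a). Summing over the observations in each cube, and then over the cubes, gives
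$$\sum_i\ell_i(X_i)^2\le\frac{p+1}{c_0}\sum_j\xi_j^2\sum_Q\sup_{y\in Q}K\Big(\frac{X_j-y}{h}\Big).$$
The sum over $Q$ is bounded by the decay of $K$, which proves (b). $\square$
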